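# DISCRIMINABILITY OF NARROWBAND GAUSSIAN SIGNALS BY STABLE GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph filters that are stable to relative perturbations cannot resolve nearby high frequencies. Graph neural networks (GNNs) are believed to avoid this limitation because their nonlinearities move information to low frequencies. We determine when they do, for Gaussian signals in a band of half-width $\eta$ and GNNs of arbitrary width, bounded depth, and bounded integral Lipschitz norm per neuron. Consider an infinite ergodic unimodular graph of bounded degree, and spectra dominated by a fixed multiple of a flat band. At almost every frequency, a margin independent of $\eta$ is achievable if and only if there is spectral localization or long-range order in the Gaussian wave. One neuron then suffices. On Cayley graphs, this happens on a set of frequencies of positive measure exactly when the group is virtually $\mathbb Z$. On $\mathbb Z^d$, at noncritical frequencies, the optimal margin has order $1$ for $d=1$ and $\sqrt\eta$ for $d=2$. For $d\ge3$ it has order $\eta$, the rate of linear filters, up to a factor $\sqrt{\log(1/\eta)}$ when $d=3$. These rates hold for smooth activations such as $\tanh$, and for all Lipschitz activations when the spectra are symmetric about the center of the band.

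## 1. Introduction

Measurements taken on a physical network are naturally described as signals on a graph, whose Laplacian eigenvalues play the role of frequencies [1]. The graph is rarely known exactly, so an architecture that processes these signals should tolerate small errors in it. For linear filters this has a price. A relative perturbation moves large eigenvalues the most, so a stable filter must treat nearby high frequencies almost identically [2].

Graph neural networks (GNNs) alternate filters with pointwise nonlinearities. Following Mallat's analysis of scattering transforms [3], Gama, Bruna and Ribeiro [2] proposed an explanation of their advantage: the nonlinearity sends part of the high-frequency content to low frequencies, where stable filters can be arbitrarily selective. The same tradeoff has been studied on manifolds [4]. Pfrommer, Gama and Ribeiro [5] formalized the explanation for one layer, by asking whether the difference of two outputs has a nonzero low-frequency component. Their criterion does not measure the size of that component. It therefore leaves open whether a GNN resolves frequencies better than a linear filter that is equally stable.

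Quantitative evidence for the mechanism comes mostly from time series, where second-order scattering coefficients detect the beat between two close tones [6, 7]. Other work bounds the rate at which scattering networks move energy to low frequencies [8, 9], or relates the frequency resolution of their filters to deformation stability [10]. These results concern particular architectures. They do not determine the best resolution available to a stable GNN, or how it depends on the graph.

We answer both questions for narrowband Gaussian signals on infinite graphs of bounded degree. The GNNs have arbitrary width, while their depth and the integral Lipschitz norm of each neuron are bounded.

1. At almost every frequency, and for spectra dominated by a multiple of a flat band, we give a necessary and sufficient condition for a margin independent of the bandwidth. There are exactly two mechanisms, and one neuron realizes each (Theorem 1).
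2. On Cayley graphs, the condition fails at almost every frequency unless the group is virtually $\mathbb Z$ (Theorem 2). Thus the behavior familiar from time series is exceptional.
3. On $\mathbb Z^d$, at noncritical frequencies, the optimal margin for bands of half-width $\eta$ has order $\eta^{\min\{1,(d-1)/2\}}$, up to a logarithmic factor for $d=3$. This holds for smooth activations, and for all Lipschitz activations when the spectra are symmetric (Theorem 3). Linear filters achieve order $\eta$, so the polynomial advantage of nonlinearities ends at dimension three.

Several ingredients have precedents. Gaussian waves on graphs are studied in [11, 12], and the link between ergodicity of a Gaussian process and decay of its covariance is classical [13]. One step of Theorem 2 is a variant of Kaniuth's theorem on the regular representation [14], which we prove directly. Spatial averages of a single nonlinearity applied to a Euclidean random wave are analyzed in [15]. To control whole networks, we combine a trace inequality of Agmon–Hörmander type [16] with Gaussian derivative identities [17].

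Section 2 introduces the model, and Section 3 defines discriminability and states the results. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2. Graph Neural Networks

We describe a large network by its appearance from a typical node. Let $(G,o)$ be a random undirected weighted graph with root $o$. We assume that $G$ is infinite and connected, that its degrees are uniformly bounded, and that its weights lie between two positive constants. We also assume that it is *unimodular*, meaning that it satisfies the mass transport principle

$$\mathbb E\sum_v f(G,o,v)=\mathbb E\sum_v f(G,v,o)$$

for every nonnegative isomorphism-invariant $f$. Finally, we assume that it is *ergodic*: events that do not depend on the position of the root have probability $0$ or $1$. Local limits of finite graphs are unimodular, and every unimodular law is a mixture of ergodic ones [18]. Cayley graphs of infinite finitely generated groups satisfy all our assumptions.

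The shift operator $S$ is the graph Laplacian, and $\Lambda$ is twice the bound on the weighted degrees. A random signal $x$ is *stationary* if the graph marked by $x$ is unimodular. Its size is the root mean square value per node,

$$\|x\|=\big(\mathbb E\,x(o)^2\big)^{1/2}.$$

The signals of finite norm computed equivariantly from $(G,x)$ form a Hilbert space. By mass transport, $S$ is self-adjoint on this space, with

$$\langle z,Sz\rangle=\tfrac12\,\mathbb E\sum_{v\ne o}|S_{ov}|\,(z(o)-z(v))^2,\qquad 0\le S\le\Lambda. \tag{1}$$

Each such $z$ has a spectral measure $\nu_z$ on $[0,\Lambda]$, and $\|h(S)z\|^2=\int h^2\,d\nu_z$.

A graph filter is $h(S)$ for a real polynomial $h$ of any degree. Its *integral Lipschitz norm* is

$$\|h\|_*=\max_{0\le t\le\Lambda}\max\{|h(t)|,\ |t\,h'(t)|\}.$$

**Definition 1.** For $L\ge0$ and $C\ge1$, the class $\mathcal N(L,C)$ consists of the maps $\Phi$ given by $z_0^1=x$ and

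$$z_\ell^g=\sigma_\ell^g\Big(b_\ell^g+\sum_f h_\ell^{fg}(S)z_{\ell-1}^f\Big)\quad(1\le\ell\le L),\qquad \Phi(x)=b+\sum_f h_{L+1}^{f1}(S)z_L^f,$$

where each $\sigma_\ell^g$ is $1$-Lipschitz and $\sum_f\|h_\ell^{fg}\|_*\le C$ for all $\ell$ and $g$. The widths and the scalar biases are arbitrary. The network is *smooth* if its activations are $C^2$ with $|\sigma''|\le1$.

In this paper, *stable* means belonging to such a class. The stability theorem of [2] concerns filters with $|h|\le1$ and $|th'(t)|\le C_0$, and a GNN of width $F$ built from them lies in $\mathcal N(L,F\max\{1,C_0\})$. The case $L=0$ gives linear filters. The case $L=1$ contains the single-layer GNN of [5] followed by a stable readout.

Stable filters can be very selective near zero. For instance, the heat filter $e^{-\tau S}$ has norm $1$ for every $\tau>0$. Its response is a $C^1$ limit of polynomials of norm at most $1$, so we may use it when bounding suprema over $\mathcal N(L,C)$ from below.

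## 3. Discriminability

### 3.1. Notion of discriminability

Let $\mu_{uv}(A)=[\mathbf 1_A(S)]_{uv}$, and let $\mu=\mathbb E\,\mu_{oo}$ be the eigenvalue distribution of the graph. A *spectrum* is a bounded Borel function $p\ge0$ with $\int p\,d\mu=1$. Given $G$, let $x_p$ be the centered Gaussian signal with covariance $p(S)$. This is a stationary graph process in the sense of [19], and $\|x_p\|=1$.

Fix a frequency $\lambda>0$ in the support of $\mu$, and put $I_\eta=[\lambda-\eta,\lambda+\eta]$. The *flat band*

$$p_\eta=\mathbf 1_{I_\eta}/\mu(I_\eta)$$

gives white noise projected onto a range of eigenvalues, as in the experiments of [5]. Fix any $B\ge1$. Let $\mathcal P(\lambda,\eta)$ be the set of spectra satisfying $p\le Bp_{\eta'}$ for some $0<\eta'\le\eta$.

**Definition 2.** The *margin* of $\Phi$ between two spectra is

$$\Delta_\Phi(p,q)=\big|\,\|\Phi(x_p)\|-\|\Phi(x_q)\|\,\big|.$$

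The best margin at frequency $\lambda$ and resolution $\eta$ is

$$M_{L,C}(\lambda,\eta)=\sup\{\Delta_\Phi(p,q):\ \Phi\in\mathcal N(L,C),\ p,q\in\mathcal P(\lambda,\eta)\}.$$

Upper bounds on these margins also cover mean pooling, because $\|b+z\|-b\to\mathbb E z(o)$ as $b\to\infty$. The average of any $1$-Lipschitz function of the output is covered by adding one layer.

For a linear filter, $\|b+h(S)x_p\|^2=b^2+\int h^2p\,d\mu$. Since $h$ varies by at most $2C\eta/(\lambda-\eta)$ on $I_\eta$,

$$M_{0,C}(\lambda,\eta)\le\frac{2C\eta}{\lambda-\eta}\qquad(\eta<\lambda). \tag{2}$$

This is the tradeoff between stability and discriminability: a fixed margin requires $C$ of order $1/\eta$. We say that GNNs *escape the tradeoff at $\lambda$* if $\inf_{\eta>0}M_{L,C}(\lambda,\eta)>0$ for some $L$ and $C$. The network may depend on $\eta$, on the spectra, and on the law of the graph.

### 3.2. When GNNs escape the tradeoff

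By the differentiation theorem for measures [20, §2.9] and Fubini's theorem, for $\mu$-almost every $\lambda$ the limits

$$r_\lambda(u,v)=\lim_{\eta\to0}\frac{\mu_{uv}(I_\eta)}{\mu(I_\eta)}$$

exist almost surely for all $u,v$. They form a covariance. The *Gaussian wave* $w_\lambda$ is the signal that, given $G$, is centered Gaussian with this covariance.

Let $X_t$ be the continuous-time random walk from $o$, so that $\mathbb P(X_t=v\mid G)=[e^{-tS}]_{ov}$. Define

$$\alpha(\lambda)=1-\mathbb E\,r_\lambda(o,o),\qquad \beta(\lambda)=\limsup_{t\to\infty}\mathbb E\,|r_\lambda(o,X_t)|.$$

Fatou's lemma gives $\alpha\ge0$. The quantity $\alpha$ measures *localization*: it is the fraction of the energy that concentrates on a vanishing fraction of the nodes as the band shrinks. The quantity $\beta$ measures *long-range order* of the wave. Neither involves a neural network.

**Theorem 1.** *For $\mu$-almost every $\lambda$, the following hold.*

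*(i) If $\alpha(\lambda)=\beta(\lambda)=0$, then $\lim_{\eta\to0}M_{L,C}(\lambda,\eta)=0$ for all $L$ and $C$.*

*(ii) Otherwise, for every $\eta>0$,*

$$M_{1,1}(\lambda,\eta)\ge\begin{cases}\sqrt{\alpha(\lambda)/2}&\text{if }\alpha(\lambda)>0,\\ \beta(\lambda)/(2\sqrt\pi)&\text{if }\alpha(\lambda)=0.\end{cases}$$

*These lower bounds use only flat bands and a single ReLU neuron.*

*Proof.* See Appendix A.

The two cases of (ii) correspond to different mechanisms. Under localization, a narrower band produces a sparser signal with higher peaks, which a threshold detects. Under long-range order, a narrower band produces a more slowly varying envelope, which rectification and low-pass filtering detect. The second is the mechanism proposed in [2, 5]. Part (i) says that no choice of width, activations or bounded depth supplies a third one.

Next, we evaluate the criterion on Cayley graphs. A group is *virtually $\mathbb Z$* if it has an infinite cyclic subgroup of finite index. Its Cayley graphs are strips of bounded width.

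**Theorem 2.** *Let $G$ be a Cayley graph of an infinite group $\Gamma$ with respect to a finite symmetric generating set.*

*(i) If $\Gamma$ is not virtually $\mathbb Z$, then at $\mu$-almost every frequency GNNs do not escape the tradeoff.*

*(ii) If $\Gamma$ is virtually $\mathbb Z$, then they escape it at $\mu$-almost every frequency outside a finite set. The complement of that set has positive measure.*

*Proof.* See Appendix B.

### 3.3. The optimal margin on lattices

When the margin tends to zero, it may still do so more slowly than in (2). We now find the rate on Cayley graphs of $\mathbb Z^d$. There $S$ is a Fourier multiplier on the torus $\mathbb T^d$, with symbol

$$s(\xi)=\sum_{v\ne o}|S_{ov}|\,(1-\cos v\cdot\xi).$$

A frequency $\lambda$ in the range of $s$ is *noncritical* if $\nabla s\ne0$ on $\{s=\lambda\}$. For the usual lattice, this excludes only $0,4,\dots,4d$. Set

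$$\omega_1(\eta)=1,\qquad\omega_2(\eta)=\sqrt\eta,\qquad\omega_3(\eta)=\eta\sqrt{\log(1/\eta)},\qquad\omega_d(\eta)=\eta\quad(d\ge4).$$

Call a spectrum *symmetric* if $p(\lambda+t)=p(\lambda-t)$.

**Theorem 3.** *Let $G$ be a Cayley graph of $\mathbb Z^d$ and let $\lambda$ be noncritical. There are $K,\eta_0>0$, depending only on $G$ and $\lambda$, such that the following hold for $0<\eta\le\eta_0$. In (i) and (ii), $p$ and $q$ are any spectra supported in $I_\eta$.*

*(i) Every smooth $\Phi\in\mathcal N(L,C)$ satisfies*

$$\Delta_\Phi(p,q)\le(KC)^{2L+1}\,\omega_d(\eta).$$

*(ii) If $p$ and $q$ are symmetric, every $\Phi\in\mathcal N(L,C)$ satisfies*

$$\Delta_\Phi(p,q)\le(KC)^{L+1}\,\omega_d(\eta).$$

*Without symmetry, for $d\ge2$, this holds with $\sqrt{\eta\log(1/\eta)}$ in place of $\omega_d(\eta)$.*

*(iii) For every nonaffine $1$-Lipschitz $\sigma$ there are $\kappa\in(0,1)$ and $c>0$, independent of $\eta$, such that a network in $\mathcal N(1,1)$ with one $\sigma$ neuron separates $p_\eta$ from $p_{\kappa\eta}$ with margin at least $c\,\eta^{(d-1)/2}$. A linear filter in $\mathcal N(0,1)$ separates them with margin at least $c\,\eta$.*

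*Proof.* See Appendix C.

The exponent has a simple origin. A narrow band is a thin shell around a hypersurface in $\mathbb T^d$, and a nonlinearity creates the differences of pairs of wave vectors in the shell. A stable filter is sensitive to a displacement by $\eta$ mainly where these differences have size $O(\eta)$. Such pairs make up a fraction $\eta^{d-1}$ of all pairs, which gives amplitude $\eta^{(d-1)/2}$. The main work is to show that further layers cannot improve this exponent.

For symmetric spectra, the dependence on $C$ is also sharp.

**Corollary 1.** *In the setting of Theorem 3, fix $L\ge1$ and let $d\ne3$. Uniformly in $C\ge1$ and $\eta\le\eta_0$, the supremum of $\Delta_\Phi(p,q)$ over $\Phi\in\mathcal N(L,C)$ and symmetric spectra supported in $I_\eta$ is within constant factors of*

$$C^{L+1}\,\eta^{\min\{1,(d-1)/2\}}.$$

*For $d=3$, the same holds with an extra factor $\sqrt{\log(1/\eta)}$ in the upper bound.*

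*Proof.* See Appendix C.

The product $C^{L+1}$ of the layer norms is the usual measure of how much a network can amplify a perturbation. To obtain a fixed margin in this setting, it must have order $1$ on a line, $\eta^{-1/2}$ on a plane, and $\eta^{-1}$ in dimension four and above.

## 4. Examples

**Finite graphs.** Suppose that finite graphs with uniformly bounded degrees and weights converge locally to $(G,o)$. For fixed $\Phi$ and continuous $p$, their mean square output per node converges to $\|\Phi(x_p)\|^2$. This follows by approximating $\sqrt p$ with polynomials, which makes the computation local. Our results thus describe the regime in which the graph grows first and the band shrinks afterwards.

**Paths and grids.** On a path, one $\tanh$ neuron with a suitable bias, followed by a heat filter, separates arbitrarily narrow bands with a fixed margin. On the square grid, at a noncritical frequency, the same architecture improves the linear margin from $\eta$ to $\sqrt\eta$. No $\tanh$ network with bounded $L$ and $C$ has a better rate. On the cubic grid, such networks gain at most a factor of order $\sqrt{\log(1/\eta)}$ over linear filters.

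**Random regular graphs.** For degree $k\ge3$, their local limit is the $k$-regular tree, a Cayley graph of the free product of $k$ copies of $\mathbb Z/2$. By Theorem 2, the tradeoff persists at almost every frequency.

**Localized eigenvectors.** Suppose that $S$ almost surely has pure point spectrum in an interval where $\mu$ has no atoms. Then $\mu_{oo}$ is singular with respect to $\mu$ there, so $\alpha=1$ almost everywhere in the interval. Theorem 1 gives $M_{1,1}\ge1/\sqrt2$, whatever the dimension of the graph.

**Exceptional frequencies.** At the top frequency $\lambda=4d$ of the usual lattice, the flat-band covariances converge to $r_\lambda(u,v)=\pm1$. The proof of Theorem 1(ii) applies with $\beta=1$, so GNNs escape the tradeoff there in every dimension. Exceptional frequencies must therefore be allowed in Theorems 2 and 3. In particular, an example built from the top eigenvectors need not represent the rest of the spectrum.

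## 5. Conclusions

For narrowband Gaussian signals, the benefit of a nonlinearity depends on the graph. At almost every frequency, GNNs of bounded depth and bounded integral Lipschitz norm escape the tradeoff exactly when there is localization or long-range order. Among Cayley graphs, this singles out the one-dimensional ones. On lattices, under the hypotheses of Theorem 3, the gain is a square root in dimension two and at most logarithmic beyond it.

Two quantitative questions remain open. We do not know whether the logarithm for $d=3$ is necessary. For nonsmooth activations combined with asymmetric spectra, our upper bound is sharp up to a logarithm for $d=2$, but does not match the lower bound for $d\ge3$. It would also be useful to treat networks whose stability does not come from bounds on their individual filters.

## Appendix

### A. Proof of Theorem 1

Write $P_t=e^{-tS}$, and let $\mathcal B(v,R)$ be the ball of radius $R$ about $v$. Call an equivariant map $f$ *local* if, for some $R$ and $K$, the value $f(x)(v)$ depends only on $\mathcal B(v,R)$ and the signal on it, is $K$-Lipschitz in that signal, and satisfies $|f(0)(v)|\le K$. Local maps are closed under polynomial filters, linear combinations and Lipschitz activations.

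**Lemma 1.** *Given $G$, let $x$ be centered Gaussian with an equivariant covariance $r$. Suppose that $\mathbb E\,r(o,o)<\infty$ and $\mathbb E|r(o,X_t)|\to0$. If $f$ is local and $z=f(x)$ has mean zero, then $\nu_z(\{0\})=0$.*

*Proof.* We have $\nu_z(\{0\})=\lim_t\langle z,P_tz\rangle$. With $\bar z=\mathbb E[z\mid G]$,

$$\langle z,P_tz\rangle=\langle\bar z,P_t\bar z\rangle+\mathbb E\sum_yP_t(o,y)\operatorname{Cov}\big(z(o),z(y)\mid G\big). \tag{3}$$

By (1), connectedness and ergodicity, the only functions of $(G,o)$ in the kernel of $S$ are constants. So the first term tends to zero.

The Gaussian covariance interpolation formula [17] gives

$$|\operatorname{Cov}(z(o),z(y)\mid G)|\le K^2\sum_{u\in\mathcal B(o,R)}\ \sum_{v\in\mathcal B(y,R)}|r(u,v)|.$$

The bounds on degrees and weights give $P_1(u,v)\ge c>0$ whenever $u$ and $v$ are within distance $R$. Write $|r|$ for the entrywise absolute value. The second term of (3) is then at most

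$$K^2c^{-2}\,\mathbb E\big[P_1|r|P_{t+1}\big]_{oo}=K^2c^{-2}\,\mathbb E\big[|r|P_{t+2}\big]_{oo},$$

where the equality is mass transport. This tends to zero by hypothesis. ∎

**Lemma 2.** *For $\mu$-almost every $\lambda$ with $\alpha(\lambda)=0$, the following holds. Let $q_n\in\mathcal P(\lambda,\eta_n)$ with $\eta_n\to0$, and let $f$ be local. Then the variables $f(x_{q_n})(o)^2$ are uniformly integrable, the mean and variance of $f(x_{q_n})(o)$ converge to those of $f(w_\lambda)(o)$, and $\nu_{f(x_{q_n})}\to\nu_{f(w_\lambda)}$ weakly.*

*Proof.* Write the Lebesgue decomposition as $\mu_{uv}(dt)=r_t(u,v)\mu(dt)+\mu^{\rm s}_{uv}(dt)$. Then $\mathbb E\mu^{\rm s}_{oo}=\alpha\mu$. The singular parts form a positive semidefinite matrix of measures, so $2|\mu^{\rm s}_{uv}|\le\mu^{\rm s}_{uu}+\mu^{\rm s}_{vv}$.

For a random kernel $k$, put $[k]_R=\mathbb E\sum_{u,v\in\mathcal B(o,R)}|k(u,v)|$. If $q_n\le Bp_{\eta'}$, mass transport gives

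$$[q_n(S)-r_\lambda]_R\le\frac{B}{\mu(I_{\eta'})}\int_{I_{\eta'}}\big([r_t-r_\lambda]_R+K_R\,\alpha(t)\big)\,d\mu(t),$$

where $K_R$ depends only on $R$ and the degree bound. The map $t\mapsto r_t$ is integrable with values in the separable $L^1$ space normed by $[\cdot]_R$. By the vector-valued differentiation theorem [20, §2.9], the right side tends to zero with $\eta'$, for all integers $R$ and almost every $\lambda$ with $\alpha(\lambda)=0$.

For positive semidefinite matrices, $\|U^{1/2}-V^{1/2}\|_{\rm HS}^2$ is at most the trace norm of $U-V$ [21], and hence at most $\sum_{u,v}|U_{uv}-V_{uv}|$. We can therefore couple the signals on $\mathcal B(o,R)$ so that $f(x_{q_n})(o)\to f(w_\lambda)(o)$ in $L^2$. This proves the first two claims. Applying it to the local maps $f\pm S^kf$ shows that all moments of the spectral measures converge, which proves the third. ∎

**Proof of Theorem 1(i).** Take $q_n$ as in Lemma 2, and write $x_n=x_{q_n}$ and $x_\infty=w_\lambda$. Call a family $\mathcal F$ of maps *compressible* if, for every $\delta>0$, there are a finite set $\mathcal A$ of local maps and an index $n_0$ with the following property: each $z\in\mathcal F$ admits $f\in\mathcal A$ and $c\in\mathbb R$ such that

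$$\|z(x_n)-f(x_n)-c\|\le\delta\qquad\text{for all }n_0\le n\le\infty. \tag{4}$$

We may assume that each $f(x_\infty)$ has mean zero. By Lemma 2, $A=1+\max_{f\in\mathcal A}\sup_n\|f(x_n)\|$ is finite. The identity map is compressible, and we check that three operations preserve compressibility.

*Filters with $\|h\|_*\le1$.* By (4), $h(S)z$ is within $\delta$ of $h(S)f+h(0)c$. Since $\beta(\lambda)=0$, Lemma 1 gives $\varepsilon>0$ such that $\nu_{f(x_\infty)}([0,\varepsilon])<\delta^2$ for all $f\in\mathcal A$. By weak convergence, the same holds for $x_n$ when $n$ is large. The admissible responses are bounded and equicontinuous on $[\varepsilon,\Lambda]$, so finitely many of them, $h_j$, form a uniform $\delta/A$-net there. For a suitable $j$,

$$\|(h-h_j)(S)f(x_n)\|\le2\delta+\delta.$$

Thus the finitely many local maps $h_j(S)f$ give (4) with error $4\delta$.

*Combinations $b+\sum_ia_iz_i$ with $\sum_i|a_i|\le C$.* Up to a constant and an error $C\delta$, such a map is a combination of elements of $\mathcal A$ whose coefficient vector has $\ell^1$ norm at most $C$. A finite $\delta/A$-net of these vectors gives error $(C+1)\delta$, whatever the number of summands.

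*$1$-Lipschitz activations.* The map $\sigma(z)$ is within $\delta$ of $\sigma(c)+\tau(f)$, where $\tau(t)=\sigma(t+c)-\sigma(c)$ is $1$-Lipschitz and vanishes at zero. By uniform integrability, choose $T$ such that $\|f(x_n)\mathbf 1_{\{|f(x_n)|>T\}}\|\le\delta$ for all $n$ and all $f\in\mathcal A$. The $1$-Lipschitz functions vanishing at zero have a finite uniform $\delta$-net $\tau_j$ on $[-T,T]$. The maps $\tau_j(f)$ give error $4\delta$.

By induction on the layers, $\mathcal N(L,C)$ is compressible. Now $\|f(x_n)+c\|$ is the Euclidean length of the vector whose coordinates are the standard deviation of $f(x_n)(o)$ and $\mathbb Ef(x_n)(o)+c$. It therefore converges uniformly in $c$. Together with (4), this yields

$$\sup_{\Phi\in\mathcal N(L,C)}\big|\,\|\Phi(x_n)\|-\|\Phi(w_\lambda)\|\,\big|\longrightarrow0.$$

The sequence $q_n$ was arbitrary, so the triangle inequality proves (i). ∎

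**Proof of Theorem 1(ii).** Fix $\eta$, and suppose first that $\alpha(\lambda)>0$. Take $\Phi(x)=(x-b)_+$ with $b>0$. By choosing $b$ large, we make $\|\Phi(x_{p_\eta})\|$ as small as we wish. For a standard Gaussian $N$ and $y\ge0$, set

$$k(y)=y/2-\mathbb E(\sqrt y\,N-b)_+^2.$$

This function is continuous, and $0\le k(y)\le\min\{y/2,\ b\sqrt y\}$.

The variances $y_{\eta'}=[p_{\eta'}(S)]_{oo}$ have mean one and converge almost surely to $r_\lambda(o,o)$. Hence $k(y_{\eta'})$ is bounded in $L^2$, and as $\eta'\to0$,

$$\|\Phi(x_{p_{\eta'}})\|^2=\tfrac12-\mathbb Ek(y_{\eta'})\longrightarrow\tfrac12-\mathbb Ek(r_\lambda(o,o))\ge\alpha(\lambda)/2.$$

This proves the first bound.

Suppose now that $\alpha(\lambda)=0$. Take $\Phi(x)=P_tx_+-m$, where $m=\mathbb E(x_{p_\eta}(o))_+$. On an infinite connected graph, $S$ has no kernel in $\ell^2$. Therefore

$$\mathbb E\big|[p_\eta(S)]_{oX_t}\big|\le(\sup p_\eta)\,\mathbb E\,\|P_t\delta_o\|_{\ell^2}\longrightarrow0.$$

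Lemma 1 now shows that $\|\Phi(x_{p_\eta})\|\to0$ as $t\to\infty$.

Let $z$ be $(w_\lambda)_+$ minus its mean. In the orthonormal Hermite expansion of ReLU, the squared coefficients of degrees one and two are $1/4$ and $1/(4\pi)$, and the higher odd coefficients vanish. With $\rho(v)=(r_\lambda(o,o)r_\lambda(v,v))^{1/2}$ and the convention $0/0=0$, this gives

$$\operatorname{Cov}(z(o),z(v)\mid G)\ge\frac{r_\lambda(o,v)}4+\frac{r_\lambda(o,v)^2}{4\pi\rho(v)}.$$

Insert this in (3). Both $\langle\bar z,P_t\bar z\rangle$ and $\mathbb E\,r_\lambda(o,X_t)=\langle w_\lambda,P_tw_\lambda\rangle$ are nonnegative, and $\mathbb E\rho(X_t)\le1$. By Cauchy–Schwarz,

$$\langle z,P_tz\rangle\ge\frac1{4\pi}\big(\mathbb E|r_\lambda(o,X_t)|\big)^2.$$

The left side is nonincreasing in $t$, so it is always at least $\beta(\lambda)^2/(4\pi)$. Thus $\|\Phi(w_\lambda)\|\ge\|P_tz\|\ge\beta(\lambda)/(2\sqrt\pi)$ for every $t$. For fixed $t$, Lemma 2 gives $\|\Phi(x_{p_{\eta'}})\|\to\|\Phi(w_\lambda)\|$. Choosing $t$ large and then $\eta'$ small proves the second bound. ∎

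### B. Proof of Theorem 2

Take $o$ to be the identity, and let $\Gamma$ act on the graph by left multiplication. Here $\mu_{vv}=\mu$ for every $v$. Thus $\alpha=0$ and $\mu_{ov}(d\lambda)=r_\lambda(v)\mu(d\lambda)$, where $r_\lambda(v)=r_\lambda(o,v)$. By Theorem 1, it remains to decide when $\beta(\lambda)>0$.

*Step 1: finite-dimensional invariant subspaces.* Since $r_\lambda$ is positive definite, $r_\lambda(g)=\langle e,\pi(g)e\rangle$ for an orthogonal representation $\pi=\pi_\lambda$ with a cyclic unit vector $e$. Define the Hilbert–Schmidt operators

$$T_t=\sum_vP_t(o,v)\ \pi(v)e\otimes\pi(v)e.$$

This is the heat semigroup of $\pi\otimes\pi$ applied to $e\otimes e$. By the spectral theorem, $T_t$ converges in Hilbert–Schmidt norm to the orthogonal projection $T$ of $e\otimes e$ onto the operators that commute with $\pi$. In particular,

$$\mathbb E\,r_\lambda(X_t)^2=\langle T_t,e\otimes e\rangle\longrightarrow\|T\|_{\rm HS}^2.$$

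Since $|r_\lambda|\le1$, we have $\beta(\lambda)>0$ if and only if $T\ne0$.

This is equivalent to the existence of a nonzero finite-dimensional invariant subspace. Indeed, the eigenspaces of $T$ for nonzero eigenvalues are such subspaces. Conversely, if $Q$ projects onto one, then $\langle T,Q\rangle=\|Qe\|^2>0$ by cyclicity.

*Step 2: reduction to virtually abelian groups.* Let $\Gamma_0$ be the subgroup of elements with finite conjugacy class. Since $T$ commutes with $\pi$, the function

$$\chi_\lambda(g)=\operatorname{tr}(\pi(g)T^2)=\lim_{t\to\infty}\sum_{u,v}P_t(o,u)P_t(o,v)\,r_\lambda(u^{-1}v)\,r_\lambda(v^{-1}gu)$$

is constant on conjugacy classes.

Let $f$ be Borel with $|f|\le1$. For fixed $u,v$, put $F(\lambda)=f(\lambda)r_\lambda(u^{-1}v)$. The function

$$g\longmapsto\int F(\lambda)\,r_\lambda(v^{-1}gu)\,d\mu(\lambda)=[F(S)]_{o,\,v^{-1}gu}$$

has $\ell^2(\Gamma)$ norm at most one. By convexity, dominated convergence and Fatou's lemma, so does $g\mapsto\int f(\lambda)\chi_\lambda(g)\,d\mu(\lambda)$. A square-summable class function vanishes outside $\Gamma_0$. Since $f$ is arbitrary and $\Gamma$ is countable, $\chi_\lambda$ vanishes outside $\Gamma_0$ for almost every $\lambda$.

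Suppose that $T\ne0$ for one such $\lambda$. Since $\langle\pi(g)T,\pi(g')T\rangle=\chi_\lambda(g^{-1}g')$, elements of distinct cosets of $\Gamma_0$ give orthogonal operators of the same nonzero norm. On the other hand, the set $\{\pi(g)T\}$ is relatively compact. To see this, restrict $T$ to finitely many of its nonzero eigenspaces, which approximates the set uniformly by a bounded subset of a finite-dimensional space. Hence $\Gamma_0$ has finite index, and so is finitely generated.

The center of $\Gamma_0$ is the intersection of the centralizers of its finitely many generators, each of which has finite index. It is therefore a finitely generated abelian subgroup of finite index. We conclude that $\beta=0$ almost everywhere, unless $\Gamma$ has a subgroup $\Gamma_1\cong\mathbb Z^d$ of finite index.

*Step 3: virtually abelian groups.* The Fourier transform along $\Gamma_1$ turns $S$ into a finite Hermitian matrix $S(\xi)$ of trigonometric polynomials on $\mathbb T^d$. Denote its ordered eigenvalues by $\lambda_j(\xi)$. The joint spectral measure of $S$ and $\Gamma_1$ at $\delta_o$ has the form

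$$\sum_jc_j(\xi)\,\delta_{\lambda_j(\xi)}(d\lambda)\,d\xi=\mu(d\lambda)\,m_\lambda(d\xi),\qquad c_j\ge0, \tag{5}$$

where the right side is its disintegration. For almost every $\lambda$, the restriction of $r_\lambda$ to $\Gamma_1$ is the Fourier transform of $m_\lambda$.

We claim that $T\ne0$ exactly when $m_\lambda$ has an atom. If $\pi$ has a nonzero finite-dimensional invariant subspace, then $e$ has a nonzero projection onto it, which produces an atom. Conversely, an atom gives a complex eigenvector of $\pi|_{\Gamma_1}$. Since the index is finite, the translates of its real and imaginary parts span a finite-dimensional invariant subspace.

Let $d=1$. For almost every $\lambda$, the measure $m_\lambda$ is carried by the zeros of $\xi\mapsto\det(S(\xi)-\lambda)$. Unless $\lambda$ is an eigenvalue of $S(0)$, there are finitely many zeros, so $m_\lambda$ has an atom. Moreover, the lowest eigenvalue of $S(\xi)$ is continuous and vanishes at $0$. It does not vanish identically, because $S$ has no $\ell^2$ kernel. The support of $\mu$, which is the spectrum of $S$, therefore contains an interval. This proves (ii).

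Let $d\ge2$, and suppose that $m_\lambda$ has atoms for a set of $\lambda$ of positive measure. By (5), for some $j$ the set

$$U=\{\xi:\ m_{\lambda_j(\xi)}(\{\xi\})>0\}$$

has positive Lebesgue measure. It meets each level set of $\lambda_j$ in a countable set.

The function $\lambda_j$ is real analytic on the open set of full measure where $S(\xi)$ has the largest number of distinct eigenvalues. On a component where $\lambda_j$ is constant, $U$ is countable. On any other component, $\nabla\lambda_j\ne0$ almost everywhere. Near a point where the gradient is nonzero, $\lambda_j$ is one of $d\ge2$ local coordinates, and Fubini's theorem shows that $U$ is null there. Thus $U$ is null, a contradiction. This proves (i). ∎

### C. Proofs of Theorem 3 and Corollary 1

The constants $K$ and $c$ depend only on $G$ and $\lambda$ unless stated otherwise, and may change from line to line. We write $d\xi$ for normalized Haar measure and $|\xi|$ for the distance to zero in $\mathbb T^d$.

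Choose $\eta_0<1/2$ so small that $I_{\eta_0}$ consists of noncritical frequencies. On this interval $\mu$ has a smooth positive density. Let $m_t$ be the probability measure on $\{s=t\}$ proportional to surface measure divided by $|\nabla s|$. The signal $x_p$ has Fourier spectral measure

$$m^p=p(s(\xi))\,d\xi=\int m_t\,p(t)\,d\mu(t),$$

and $w_\lambda$ has Fourier spectral measure $m_\lambda$. Let $\Sigma$ be the covariance of $w_\lambda$.

Since $s(\xi)$ is comparable to $|\xi|^2$ and $|\nabla s(\xi)|\le K|\xi|$, we have $|\nabla(h\circ s)(\xi)|\le K\|h\|_*/|\xi|$. Treating $|y|\le|\xi|/2$ and $|y|>|\xi|/2$ separately gives

$$|h(s(\xi+y))-h(s(\xi))|\le K\|h\|_*\min\{1,\ |y|/|\xi|\}. \tag{6}$$

Every $\Phi\in\mathcal N(L,C)$ is $C^{L+1}$-Lipschitz on jointly stationary signals. This proves the upper bounds for $d=1$, so we assume $d\ge2$ until the proof of (iii). By uniform approximation, we may also assume in (ii) that the activations are $C^2$ with bounded second derivatives. The estimates for (ii) will not depend on that bound.

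For a finitely supported $g:\mathbb Z^d\to\mathbb R$, a node $u$ and $R\ge1$, define

$$|g|_{R,u}^2=\sum_v\big(1+|v-u|/R\big)^{3/2}g(v)^2.$$

**Lemma 3.** *Uniformly in $R$ and $u$,*

$$|h(S)g|_{R,u}\le K\|h\|_*\,|g|_{R,u}, \tag{7}$$

$$\langle g,\Sigma g\rangle\le KR\,|g|_{R,u}^2. \tag{8}$$

*Proof.* By translation, take $u=0$. Parseval's identity shows that $\sum_v|v|^{3/2}g(v)^2$ is comparable to

$$\iint|\hat g(\xi+y)-\hat g(\xi)|^2\,|y|^{-d-3/2}\,d\xi\,dy.$$

Apply this to $h(S)g$, whose transform is $(h\circ s)\hat g$. Using (6) and $\int\min\{1,|y|^2/|\xi|^2\}|y|^{-d-3/2}dy\le K|\xi|^{-3/2}$, we get

$$\sum_v|v|^{3/2}[h(S)g](v)^2\le K\|h\|_*^2\Big(\sum_v|v|^{3/2}g(v)^2+\int|\hat g(\xi)|^2|\xi|^{-3/2}d\xi\Big).$$

The fractional Hardy inequality [22] states that $\int|f|^2|\xi|^{-2a}\le K\|f\|_{H^a}^2$ for $0<a<d/2$. It passes from $\mathbb R^d$ to the torus by a smooth cutoff. With $a=3/4$, it bounds the last integral by $K\sum_v(1+|v|^{3/2})g(v)^2$. Dividing by $R^{3/2}$ and adding the unweighted $\ell^2$ bound proves (7).

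For (8), note that $\langle g,\Sigma g\rangle=\int|\hat g|^2dm_\lambda$. Split $\{s=\lambda\}$ into $d$ pieces, with $|\partial_js|\ge c$ on the $j$th. Each line in direction $j$ meets that piece in a bounded number of points, since $s$ is a trigonometric polynomial. The projection of this part of $m_\lambda$ onto the remaining coordinates $\xi'$ therefore has bounded density.

Write $\hat g(\xi)=\sum_ke^{ik\xi_j}\hat g_k(\xi')$. Since $\sum_k(1+|k|/R)^{-3/2}\le KR$, Cauchy–Schwarz gives

$$|\hat g(\xi)|^2\le KR\sum_k(1+|k|/R)^{3/2}|\hat g_k(\xi')|^2.$$

Integrating in $\xi'$ and using Parseval's identity proves (8). ∎

The next lemma limits how much energy a network can move to low frequencies. For a feature $z$, decompose the signal $z(w_\lambda)$ into Wiener chaoses, and let $\nu_n$ be the Fourier spectral measure of its component of order $n$. Put $\nu^{(j)}=\sum_{n\ge1}n^j\nu_n$.

**Lemma 4.** *Every feature of layer $\ell$ satisfies, for all $\varepsilon>0$,*

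$$\nu^{(1)}(|\xi|\le\varepsilon)\le K(KC)^{2\ell}\varepsilon^{d-1}.$$

*If the network is smooth, then also*

$$\nu^{(2)}(|\xi|\le\varepsilon)\le K(KC)^{4\ell}\varepsilon^{d-1}.$$

*Proof.* For finitely supported $\varphi$, let $F(x)=\sum_v\varphi(v)z(x)(v)$. This is a function of finitely many coordinates of $x$. For a finitely supported symmetric matrix $M$, define the seminorm $|M|_\Sigma=(\operatorname{tr}\Sigma M\Sigma M)^{1/2}$. We prove by induction that, at every $x$ and for all $\varphi,R,u$,

$$|\nabla F|_{R,u}\le A_\ell\,|\varphi|_{R,u},\qquad|\nabla^2F|_\Sigma\le D_\ell\sqrt R\,|\varphi|_{R,0}. \tag{9}$$

The second bound is asserted only for smooth networks. For the input, $A_0=1$ and $D_0=0$.

Let $a=b+\sum_fh^f(S)z_\ell^f$. Filters are symmetric, so they can be moved onto $\varphi$. By (7), the map $a$ satisfies (9) with constants $A_{\ell+1}:=KCA_\ell$ and $KCD_\ell$.

Now let $z=\sigma(a)$. At the given $x$, put

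$$\psi_v=\varphi(v)\sigma'(a(v)),\qquad c_v=\varphi(v)\sigma''(a(v)),\qquad g_v=\nabla a(v).$$

The chain rule gives

$$\nabla F=\sum_v\psi_vg_v,\qquad\nabla^2F=\sum_v\psi_v\nabla^2a(v)+\sum_vc_v\,g_vg_v^{\mathsf T}.$$

Since $|\psi_v|\le|\varphi(v)|$, the sums involving $\psi$ are controlled by the bounds for $a$. This proves the gradient estimate.

For the remaining sum, let $Q_{uv}=\langle g_u,\Sigma g_v\rangle$. By (8) and the gradient bound for $a$, every finitely supported $\chi$ satisfies

$$\langle\chi,Q\chi\rangle\le K\rho A_{\ell+1}^2|\chi|_{\rho,u}^2\qquad(\rho\ge1,\ u\in\mathbb Z^d).$$

Taking $\chi=\delta_u$ and $\rho=1$ gives $Q_{uu}\le KA_{\ell+1}^2$. Taking $u=0$ shows that the restriction of $Q$ to $\{|v|\le\rho\}$ has operator norm at most $K\rho A_{\ell+1}^2$.

For a positive semidefinite matrix, Schur's inequality bounds the operator norm of its entrywise square by its largest diagonal entry times its operator norm. So for any $V\subseteq\{|v|\le\rho\}$,

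$$\Big|\sum_{v\in V}c_vg_vg_v^{\mathsf T}\Big|_\Sigma^2=\sum_{u,v\in V}c_uc_vQ_{uv}^2\le K\rho A_{\ell+1}^4\sum_{v\in V}c_v^2.$$

Apply this to $V_0=\{|v|\le R\}$ and $V_k=\{2^{k-1}R<|v|\le2^kR\}$ for $k\ge1$. Smoothness gives $|c_v|\le|\varphi(v)|$, so $\sum_{V_k}c_v^2\le K2^{-3k/2}|\varphi|_{R,0}^2$. The triangle inequality then yields

$$\Big|\sum_vc_vg_vg_v^{\mathsf T}\Big|_\Sigma\le KA_{\ell+1}^2\sqrt R\,|\varphi|_{R,0}\sum_{k\ge0}2^{-k/4}.$$

We may thus take $D_{\ell+1}=KCD_\ell+KA_{\ell+1}^2$. After enlarging $K$, (9) holds with $A_\ell\le(KC)^\ell$ and $D_\ell\le(KC)^{2\ell}$.

Let $F_n$ be the chaos components of $F(w_\lambda)$. The Gaussian derivative identities [17] state that

$$\sum_nn\,\mathbb EF_n^2=\mathbb E\langle\nabla F,\Sigma\nabla F\rangle,\qquad\sum_nn(n-1)\,\mathbb EF_n^2=\mathbb E|\nabla^2F|_\Sigma^2.$$

Also $\mathbb EF_n^2=\int|\hat\varphi|^2d\nu_n$. Choose $\varphi$ to be the uniform probability on $\{0,\dots,R-1\}^d$, with $R=\lceil1/(2\sqrt d\,\varepsilon)\rceil$. Then $|\hat\varphi(\xi)|\ge1/2$ for $|\xi|\le\varepsilon$, and

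$$R\,|\varphi|_{R,0}^2\le KR^{1-d}\le K\varepsilon^{d-1}.$$

Both claims now follow from (8) and (9). ∎

**Proof of Theorem 3(i) and (ii).** By the triangle inequality, it suffices to compare $\|\Phi(x_p)\|$ with $\|\Phi(w_\lambda)\|$. We realize both computations on one probability space, in such a way that the change of spectrum becomes a change of the filters.

*Step 1: coupling the wave vectors.* Let $\Theta_\tau$ be the flow of $Y=\nabla s/|\nabla s|^2$. It maps $\{s=\lambda\}$ diffeomorphically onto $\{s=\lambda+\tau\}$. Choose $\xi$ with law $m_\lambda$, and independently choose $\tau$ so that $\lambda+\tau$ has law $p\mu$. Put

$$\zeta=\int_0^\tau Y(\Theta_t\xi)\,dt,\qquad\text{so that}\qquad\Theta_\tau\xi=\xi+\zeta.$$

The law $\gamma$ of $(\xi,\zeta)$ is invariant under a joint change of sign, because $Y$ is odd. We have $|\zeta|\le K\eta$ and $\zeta=\tau Y(\xi)+O(\eta^2)$. If $p$ is symmetric, then $|\mathbb E\tau|\le K\eta^2$, since the density of $\mu$ is smooth and positive. In that case

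$$|\mathbb E[\zeta\mid\xi]|\le K\eta^2. \tag{10}$$

The image of $m_\lambda$ under $\Theta_\tau$ has density $1+O(\eta)$ with respect to $m_{\lambda+\tau}$. Hence the law $m'$ of $\xi+\zeta$ has density $1+O(\eta)$ with respect to $m^p$. Applying the even Fourier multiplier $(dm'/dm^p)^{1/2}$ to $x_p$ produces a Gaussian signal $x'$ with spectral measure $m'$ and $\|x'-x_p\|\le K\eta$. Replacing $x_p$ by $x'$ changes the output norm by at most $KC^{L+1}\eta$, which is within all the claimed bounds.

*Step 2: two translation actions.* Let $W(v,\theta)$ be the centered stationary Gaussian field on $\mathbb Z^d\times\mathbb Z^d$ with covariance function $\int\cos(v\cdot\xi+\theta\cdot\zeta)\,d\gamma$. Then $v\mapsto W(v,0)$ has the law of $w_\lambda$, and $v\mapsto W(v,v)$ has the law of $x'$. The two signals have the same value at the root.

We use the spectral representation of Wiener chaos [23]. The $n$th chaos of $W$ embeds isometrically in $L^2(\gamma^{\otimes n})$, where translation by $(v,\theta)$ acts as multiplication by

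$$e^{i(v\cdot\bar\xi+\theta\cdot\bar\zeta)},\qquad\bar\xi=\xi_1+\dots+\xi_n,\quad\bar\zeta=\zeta_1+\dots+\zeta_n.$$

Therefore the root values of the features, for the two inputs, are computed from the same variable $W(0,0)$ by the same recursion, with one difference. For $w_\lambda$, a filter $h$ acts as the multiplier $H=h(s(\bar\xi))$. For $x'$, it acts as $H'=h(s(\bar\xi+\bar\zeta))$.

*Step 3: the error of one filter.* Let $Z$ be the root value of a feature of layer $\ell$ with input $w_\lambda$. It is measurable with respect to $W(\cdot,0)$, so its chaos kernels $k_n$ depend only on $\xi_1,\dots,\xi_n$. The measure $\nu_n$ is the image of $|k_n|^2m_\lambda^{\otimes n}$ under $\bar\xi$. By (6) and Jensen's inequality,

$$\|(H'-H)Z\|^2\le K\|h\|_*^2\sum_{n\ge1}\int\min\Big\{1,\frac{\mathbb E[\,|\bar\zeta|^2\mid\xi_1,\dots,\xi_n]}{|\bar\xi|^2}\Big\}|k_n|^2\,dm_\lambda^{\otimes n}. \tag{11}$$

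The conditional expectation is always at most $Kn^2\eta^2$. Hence the sum in (11) is at most

$$K\int\min\{1,\eta^2/|\xi|^2\}\,d\nu^{(2)}. \tag{12}$$

Since $\min\{1,t^2\}\le\min\{1,t\}$, it is also at most

$$K\int\min\{1,\eta/|\xi|\}\,d\nu^{(1)}. \tag{13}$$

If $p$ is symmetric, conditional independence and (10) improve the bound on the conditional expectation to $K(n\eta^2+n^2\eta^4)$. Since the torus is bounded,

$$\min\{1,n^2\eta^4/|\xi|^2\}\le\min\{1,n\eta^2/|\xi|\}\le K\min\{1,n\eta^2/|\xi|^2\}.$$

In this case the sum in (11) is at most

$$K\int\min\{1,\eta^2/|\xi|^2\}\,d\nu^{(1)}. \tag{14}$$

Suppose that a measure $\nu$ on $\mathbb T^d$ satisfies $\nu(|\xi|\le\varepsilon)\le A\varepsilon^{d-1}$ for all $\varepsilon$. A dyadic decomposition gives

$$\int\min\{1,\eta^2/|\xi|^2\}\,d\nu\le KA\Big(\eta^{d-1}+\eta^2\sum_{k\ge0:\ 2^k\eta\le K}(2^k\eta)^{d-3}\Big)\le KA\,\omega_d(\eta)^2.$$

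In the same way, $\int\min\{1,\eta/|\xi|\}\,d\nu\le KA\,\eta\log(1/\eta)$. Combining these estimates with Lemma 4 and (12)–(14), we obtain $\|(H'-H)Z\|\le\|h\|_*E_\ell$, where

$$E_\ell=\begin{cases}K(KC)^{2\ell}\,\omega_d(\eta)&\text{for smooth networks},\\ K(KC)^{\ell}\,\omega_d(\eta)&\text{for symmetric }p,\\ K(KC)^{\ell}\sqrt{\eta\log(1/\eta)}&\text{in general}.\end{cases}$$

*Step 4: summing over layers.* Let $e_\ell$ be the largest $L^2$ distance between the two root values $Z,Z'$ of a feature of layer $\ell$. Count the output as layer $L+1$. We have $e_0=0$ and

$$H'Z'-HZ=H'(Z'-Z)+(H'-H)Z.$$

The activations are $1$-Lipschitz and $H'$ has operator norm at most $\|h\|_*$, so $e_{\ell+1}\le C(e_\ell+E_\ell)$. Hence

$$e_{L+1}\le\sum_{\ell=0}^LC^{L+1-\ell}E_\ell.$$

After enlarging $K$, this gives (i) and both bounds in (ii). ∎

**Proof of Theorem 3(iii).** Here $d\ge1$ is arbitrary. Let $N$ be a standard Gaussian. The function $b\mapsto\mathbb E\sigma(N+b)$ is not affine, since $\sigma$ is not. We can therefore choose $b$ where its second derivative, $\mathbb E[\sigma(N+b)(N^2-1)]$, is nonzero.

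Let $a_n$ be the orthonormal Hermite coefficients of $\sigma(\cdot+b)$. Then $a_2\ne0$ and $\sum_{n\ge1}a_n^2\le1$. Put $\delta=\kappa\eta$ and

$$\Phi(x)=e^{-S/\delta^2}\sigma(x+b)-a_0.$$

For every spectrum $p$, the Hermite expansion gives

$$\|\Phi(x_p)\|^2=\sum_{n\ge1}a_n^2\int e^{-2s(\xi)/\delta^2}\,d(m^p)^{*n}(\xi).$$

For $p=p_\eta$, the measure $m^p$ and all its convolution powers have density at most $K/\eta$. Consequently,

$$\|\Phi(x_{p_\eta})\|^2\le K\delta^d/\eta=K\kappa\,\delta^{d-1}.$$

For $p=p_\delta$, the support of $m^p$ can be partitioned into at most $K\delta^{1-d}$ sets of diameter at most $\delta$. By Cauchy–Schwarz, two independent samples from $m^p$ fall in the same set with probability at least $c\,\delta^{d-1}$. Since $m^p$ is even, $(m^p)^{*2}(|\xi|\le\delta)\ge c\,\delta^{d-1}$. Thus

$$\|\Phi(x_{p_\delta})\|^2\ge c\,a_2^2\,\delta^{d-1}.$$

Choose $\kappa\le1/2$ with $K\kappa\le c\,a_2^2/4$. The margin is then at least a positive multiple of $\eta^{(d-1)/2}$. A polynomial approximation of the heat filter retains half of it.

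Finally, $h(t)=(t-\lambda)/\Lambda$ has $\|h\|_*\le1$, and $\|h(S)x_{p_\eta}\|=(1+O(\eta))\,\eta/(\sqrt3\,\Lambda)$. For $\eta_0$ small enough, it separates $p_\eta$ from $p_{\kappa\eta}$ with margin at least $c\,\eta$. ∎

**Proof of Corollary 1.** The upper bound is Theorem 3(ii). For the lower bound, note that flat bands are symmetric, and that both maps in Theorem 3(iii) can be multiplied by $C^{L+1}$ within $\mathcal N(L,C)$. To do so, use the constant filter $C$ in each hidden layer and multiply the readout filter by $C$. In the nonlinear case, take the first activation to be $t\mapsto C\sigma(t/C)$ and rescale the biases accordingly. Take all other activations to be the identity. The larger of the two resulting margins is the stated bound. ∎
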